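\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\weak}{\rightharpoonup^*}

\begin{document}
\title[Gradient training reaches the optimal transport map]
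{Gradient training of linear-control neural ODE\lowercase{s} of fixed width reaches the optimal transport map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $W_2$-optimal transport map can be approximated by the flow of a linear-control neural ODE, through the global minimization of a least-squares functional built on a discrete optimal coupling. This functional can have spurious local minima. We prove that gradient methods nevertheless reach the map, if they start from a rapidly repeated loop and if the labels are brought to their final position along the displacement interpolation. With $2n$ vector fields in $\R^n$, an explicit initial control and an explicit schedule, the gradient flow recovers in $L^2$ every Brenier map between compactly supported measures, including the discontinuous ones. The number of samples is unbounded and the initial error need not be small. We then center the penalty at the initial control and obtain polynomial bounds. In $O(\e^{-4})$ steps, gradient descent fits to accuracy $\e$ any finite optimal matching, for every system that satisfies the ensemble rank condition. With $2n+1$ fields and the same order of steps, uniformly in the sample size, it learns a smooth optimal transport map, and the learned flow also converges in $C^1$.

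\subsection*{Keywords:} Linear-control neural ODEs, Optimal transport, Global convergence, Continuation methods, Averaging.

\subsection*{Mathematics Subject Classification:} 49M05, 49Q22, 68T07, 93B05.
\end{abstract}

\maketitle

\section*{Introduction}
\renewcommand{\theequation}{I.\arabic{equation}}

We study the training of the linear-control neural ODE
\begin{equation}\label{eq:system}
\dot x(t)=F(x(t))u(t)=\sum_{i=1}^kF_i(x(t))u_i(t),\qquad u\in\U:=L^2([0,1],\R^k),
\end{equation}
whose time-one flow in $\R^n$ is denoted by $\Phi_u$. The number $k$ of vector fields plays the role of the width, and it is fixed. Let $T$ be the optimal transport map between two compactly supported measures $\mu,\nu$, and let $\gamma_N$ be an optimal coupling between approximations $\mu_N,\nu_N$ of them. Scagliotti and Farinelli \cite{SF} proposed to recover $T$ by minimizing
\begin{equation}\label{eq:functional}
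\F^{N,\beta}(u):=\frac12\int|\Phi_u(x)-y|^2\,d\gamma_N(x,y)+\frac\beta2\|u\|^2 .
\end{equation}
(We have inserted a factor $\frac12$, which only rescales $\beta$.) Using the controllability theory of Agrachev and Sarychev \cite{AS1,AS2}, they showed for regular $\mu,\nu$ that the flows of the \emph{global minimizers} tend to $T$ in $L^2_\mu$, as $N\to\infty$ and then $\beta\to0$. Their numerical method, on the other hand, is a local descent. The gap between the two is real. For every family of fields there are smooth measures for which $u=0$ is a strict local minimizer of the limiting functional for all $\beta>0$, with an error that does not depend on $\beta$ (Proposition~\ref{prop:trap}).

Here we show that a gradient method finds the flows whose existence is granted by controllability. Two devices are used. The initial control is a \emph{loop}, that is, a control whose flow is the identity, repeated many times at high speed. Moreover, during a first phase of the training, the label $y$ is replaced by
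\begin{equation}\label{eq:ztau}
z_\tau=z_\tau(x,y):=(1-\tau)x+\tau y,
\end{equation}
with $\tau$ increasing from $0$ to $1$. Equivalently, the integrand $|\Phi_u(x)-y|^2$ is replaced by $\tau|\Phi_u(x)-y|^2+(1-\tau)|\Phi_u(x)-x|^2$. All the layers are trained together, and only the output of the network enters the loss.

Our first main result is Theorem~\ref{thm:main}. It applies to the $2n$ constant and Gaussian fields of \cite{AS2} and to the system used in the experiment of \cite{SF}. With an explicit initial control and an explicit schedule, both independent of the data, the gradient flow of \eqref{eq:functional} preceded by this first phase approximates $T$ in $L^2_\mu$ as accurately as desired, and it stays accurate at all later times. The source measure is only required to be absolutely continuous and the target is arbitrary, so that $T$ may be discontinuous and far from the identity. Along the training, the image of $\mu$ follows the Wasserstein geodesic from $\mu$ to $\nu$.

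That schedule is slow. We obtain polynomial bounds by centering the penalty at the initial control, in which case $\tau$ can grow linearly with the iteration number. If the fields satisfy the rank condition on $N$-point ensembles, $O(\e^{-4})$ steps of gradient descent with constant step size fit any optimal matching of $N$ points to accuracy $\e$ (Theorem~\ref{thm:finite}). For the regular measures of \cite{SF}, a randomly initialized network with $2n+1$ parameters per layer and depth $O(\e^{-4}\log\frac1\e)$ learns $T$ to accuracy $O(\e)$ in $O(\e^{-4})$ steps (Theorem~\ref{thm:smooth}). In this second main result the constants do not depend on $N$, and the exponents do not depend on $n$. The learned flow also converges to $T$ in $C^1$, and the transported density converges in $L^1$.

The proofs rest on one observation. When the labels move, the loss grows at a rate given by the correlation between the residual and the velocity $y-x$. Since an optimal coupling is monotone, this velocity is a one-sided Lipschitz function of the position $z_\tau$. Up to a Gr\"onwall term, the correlation is therefore the derivative of the loss along a vector field acting on the \emph{output}. The repeated loop makes a dense set of such fields available in the last layers, so the correlation is controlled by the gradient. No lower bound on the spectrum of a tangent kernel is needed, and this is why $N$ disappears from the estimates.

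Let us compare with earlier work. Controllability theorems \cite{AS1,AS2,CLT} and explicit constructions \cite{ALZ,GR} do not address training, and the recent statistical guarantees for regression on an optimal coupling \cite{KKK} concern exact minimizers. Convergence of the gradient flow to a critical point is proved in \cite{Sca,Iso}. For infinitely wide networks, the limit is shown to be optimal in \cite{DCLW} under the hypothesis that the training converges. Convergence to a minimizer is derived in \cite{BPV1,BPV2,MWSB,DD} from local Polyak--\L ojasiewicz inequalities. These results need a width that is infinite or grows with $N$, and an initial point that is already good in a suitable sense (which in some of them can be arranged by lifting and rescaling the data). For a fixed number of fields, Gassiat and Suciu \cite{GS} prove convergence from a rough initial control, with a fixed target, for step-two nilpotent systems. A linear precursor of our results is \cite{BHL}, where deep linear networks learn positive definite matrices. We know of no earlier global guarantee for the end-to-end training of a universal neural ODE with fixed width and state dimension, and with an unbounded number of samples.

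Both devices have a history. Moving the target along a path is the continuation method of Sussmann \cite{Sus} and Chitour \cite{Chi}, whose known obstacles are singular controls and the blow-up of the lifted path. Nonsingular loops come from Coron's return method \cite{Cor}, and Sontag \cite{Son} used them for steering, by appending a new perturbed loop at each iteration. That depth can replace width through averaging is shown for randomly initialized residual networks by Chizat \cite{Chz}. The path \eqref{eq:ztau} is McCann's interpolation \cite{McC}. Flow matching \cite{Lip} regresses the layers directly on the velocity of such a path, whereas for us the velocity field appears only in the proofs.

The plan is the following.\\
Section~\ref{sec:prel} contains the facts on couplings and loops that we use.\\
In Section~\ref{sec:global} we construct the initial control and prove global convergence.\\
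In Section~\ref{sec:poly} we establish an almost conservation law for an averaged Hamiltonian, and we deduce the polynomial bounds.

\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Preliminaries and Notations}\label{sec:prel}

We write $B_s$ for the closed ball of radius $s$ centered at $0$. All the data lie in $K:=B_\varrho$, with $\varrho\geq1$ fixed. The norm of $\U$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm of vectors and tensors. As in \cite{SF}, the fields $F_1,\ldots,F_k$ are always smooth and globally Lipschitz. We set $[Y,X]:=DX\,Y-DY\,X$ and $P^*X:=(DP)^{-1}X\circ P$, so that $\frac{d}{ds}(e^{sY})^*X|_{s=0}=[Y,X]$.

\subsection{Preliminaries on monotone couplings}

A coupling $\gamma\in\Prob(K\times K)$ is \emph{monotone} if $(x-x')\cdot(y-y')\geq0$ for all $(x,y),(x',y')\in\supp(\gamma)$. Every element of the set $\opt(\mu,\nu)$ of $W_2$-optimal couplings is monotone. If $\mu$ is absolutely continuous, then $\opt(\mu,\nu)=\{(\Id,T)_\#\mu\}$, and the maps $T_\tau:=(1-\tau)\Id+\tau T$ push $\mu$ along the geodesic to $\nu$. In this case, if $\mu_N\weak\mu$ and $\nu_N\weak\nu$ in $\Prob(K)$ and $\gamma_N\in\opt(\mu_N,\nu_N)$, then $\gamma_N\weak(\Id,T)_\#\mu$. See \cite{AG} for these facts.

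The next lemma is a form of the classical one-sided bound on the velocity of the displacement interpolation.

\begin{lemma}\label{lem:minty}
Let $\gamma\in\Prob(K\times K)$ be monotone, and let $0<\sigma\leq\tau\leq1-\sigma$. There is a vector field $w$ supported in $B_{4\varrho}$, with Lipschitz constant bounded in terms of $\sigma$ and $\varrho$ only, such that
\[
(\xi-z_\tau)\cdot\big(w(\xi)-(y-x)\big)\leq\frac1\tau|\xi-z_\tau|^2
\qquad\text{for all }\xi\in\R^n,\ (x,y)\in\supp(\gamma).
\]
\end{lemma}

\begin{proof}
Extend $\supp(\gamma)$ to a maximal monotone set $\Gamma$. By Minty's Theorem \cite{Min}, the map $z_\tau:\Gamma\to\R^n$ is onto. If $(a,b)$ is the difference of two points of $\Gamma$ and $r=(1-\tau)a+\tau b$, then $a\cdot b\geq0$ gives
\[
\sigma^2|b-a|^2\leq\sigma^2(|a|^2+|b|^2)\leq|r|^2,\qquad
\tau\,r\cdot(b-a)=|r|^2-r\cdot a\leq|r|^2 .
\]
Hence $\tilde w(z_\tau(x',y')):=y'-x'$, for $(x',y')\in\Gamma$, defines a $\sigma^{-1}$-Lipschitz field that satisfies the inequality. Its norm is at most $2\varrho$ at some point of $K$. Take $w=\chi\tilde w$, where $0\leq\chi\leq1$ is a cut-off function equal to $1$ on $B_{3\varrho}$ and supported in $B_{4\varrho}$. Where $\chi(\xi)<1$ we have $|y-x|\leq2\varrho\leq|\xi-z_\tau|$. There the null field satisfies the inequality too, and so does the convex combination $w$.
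\end{proof}

The following hypothesis, which is that of \cite[Proposition~2.2]{SF}, will be needed only in Subsection~\ref{subsec:smooth}.

\begin{assumption}\label{ass:regular}
The measures $\mu,\nu$ are supported in the closures of smooth, uniformly convex open sets $\Omega_1,\Omega_2\subset K$, and their densities $\rho_\mu,\rho_\nu$ are smooth and positive on these closures.
\end{assumption}

Under Assumption~\ref{ass:regular}, the regularity theory of Caffarelli \cite{Ca} shows that $T=\nabla\varphi:\bar\Omega_1\to\bar\Omega_2$ is a smooth diffeomorphism, with $D^2\varphi$ positive definite. Moreover, there is a smooth field $(\tau,\xi)\mapsto w_\tau(\xi)$ on $[0,1]\times\R^n$ such that
\begin{equation}\label{eq:isotopy}
w_\tau(T_\tau(x))=T(x)-x\qquad\text{for }x\in\bar\Omega_1,\ \tau\in[0,1].
\end{equation}
See the proof of \cite[Proposition~2.2]{SF}. After a cut-off, $w_\tau$ is supported in $B_{\varrho+1}$. We also recall a known stability estimate (compare \cite{MBNW}).

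\begin{lemma}\label{lem:stab}
Under Assumption~\ref{ass:regular} there is $C>0$ such that, for all $\mu_N\in\Prob(\bar\Omega_1)$, $\nu_N\in\Prob(\bar\Omega_2)$ and $\gamma_N\in\opt(\mu_N,\nu_N)$,
\[
\|y-T(x)\|_{L^2_{\gamma_N}}\leq C\big(W_2(\mu_N,\mu)+W_2(\nu_N,\nu)\big).
\]
\end{lemma}
\begin{proof}
This is done in Appendix~\ref{app}.
\end{proof}

\subsection{Preliminaries on loops}

A \emph{loop} is a control $\bar u\in\U$ with $\Phi_{\bar u}=\Id$. Let $P_\theta$ be its flow at time $\theta\in[0,1]$, and let
\[
G_\theta:=(P_\theta^*F_1,\ldots,P_\theta^*F_k),\qquad
X_c:=\int_0^1G_\theta\,c(\theta)\,d\theta\quad\text{for }c\in\U .
\]
We extend $\bar u$, $P$ and $G$ with period $1$. The size of the loop is measured by a function $\kappa\geq0$ with $\|\kappa\|_{L^2(0,1)}\leq1$ and by constants $A=(A_s)_{s\in\mathbb N}$ such that
\begin{equation}\label{eq:loopbounds}
|G_\theta(\xi)|\leq A_0\kappa(\theta)(1+|\xi|),\qquad
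\|G_\theta\|_{C^2(B_s)}\leq A_s\kappa(\theta)\quad(s\geq1).
\end{equation}
Every loop satisfies \eqref{eq:loopbounds} with $\kappa\equiv1$ and suitable $A$, because the maps $P_\theta$ are uniformly bi-Lipschitz and their derivatives are continuous in $(\theta,\xi)$.

Given an integer $M\geq1$, the training will start from
\begin{equation}\label{eq:init}
u^0(t):=M\bar u(Mt),\qquad\text{for which }\Phi_{u^0}=\Id .
\end{equation}
For $\gamma\in\Prob(K\times K)$ and $\tau\in[0,1]$, the residual and the loss of a control $u$ are
\[
r(x,y):=\Phi_u(x)-z_\tau(x,y),\qquad \Lo_\tau(u):=\frac12\int|r|^2\,d\gamma .
\]
Writing $u=u^0+v$, we define the state $\xi_t(x)$ and the covector $p_t(x,y)$ in the moving frame by
\begin{equation}\label{eq:frame}
\dot\xi_t=G_{Mt}(\xi_t)v(t),\quad\xi_0=x;\qquad
\dot p_t=-\big(D(G_{Mt}v(t))(\xi_t)\big)^{\top}p_t,\quad p_1=r .
\end{equation}
For a $C^1$ vector field $X$ we set $\m_t(X):=\int p_t\cdot X(\xi_t)\,d\gamma$. From \eqref{eq:frame} we get
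\begin{equation}\label{eq:momentum}
\frac{d}{dt}\m_t(X)=\m_t\big([G_{Mt}v(t),X]\big).
\end{equation}
Although $u^0$ is large, the bounds below do not depend on $M$.

\begin{lemma}\label{lem:frame}
We have $\Phi_{u^0+v}=\xi_1$. The loss is of class $C^1$ on $\U$, with
\begin{equation}\label{eq:gradient}
\langle\nabla\Lo_\tau(u^0+v),v'\rangle=\int_0^1\m_t\big(G_{Mt}v'(t)\big)\,dt .
\end{equation}
For every $R>0$ there is $C$, depending only on $R,\varrho,n,A$, such that for $\|v\|\leq R$
\[
\|\xi_t\|_{C^2(K)}\leq C,\qquad \sup_K|\xi_1-\Id|\leq C\|v\|,\qquad|p_t|\leq C|r|,
\]
and such that $v\mapsto\nabla\Lo_\tau(u^0+v)$ is bounded by $C$ and $C$-Lipschitz on this ball.
\end{lemma}
\begin{proof}
This is done in Appendix~\ref{app}.
\end{proof}

The data will enter our estimates only through the next condition. In it, $\E$ is a fixed closed subspace of $\U$. We take $\E=\U$ unless we say otherwise.

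\begin{defn}
The coupling $\gamma$ satisfies $\mathrm H_\tau(W,\ell,\omega)$ if there are $c\in\E$ with $\|c\|\leq W$ and a function $e\geq0$ with $\|e\|_{L^2_\gamma}\leq\omega$ such that
\[
(\xi-z_\tau)\cdot\big(X_c(\xi)-(y-x)\big)\leq\ell|\xi-z_\tau|^2+e(x,y)|\xi-z_\tau|
\]
for all $\xi\in\R^n$ and $(x,y)\in\supp(\gamma)$.
\end{defn}

For instance, if $w$ is $\ell$-Lipschitz and $c\in\E$, then $\mathrm H_\tau(\|c\|,\ell,\omega)$ holds with
\begin{equation}\label{eq:suffH}
\omega=\sup_{\R^n}|X_c-w|+\|w(z_\tau)-(y-x)\|_{L^2_\gamma}.
\end{equation}
Choosing $\xi=\Phi_u(x)$ in the definition and integrating, we obtain for every control $u$
\begin{equation}\label{eq:drift}
\partial_\tau\Lo_\tau(u)=-\int r\cdot(y-x)\,d\gamma\leq\ell\|r\|_{L^2_\gamma}^2+\omega\|r\|_{L^2_\gamma}+|\m_1(X_c)| .
\end{equation}

\section{Global convergence to the optimal transport map}\label{sec:global}

\subsection{The choice of the initial control}

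We first show that the null control can be a trap, whether or not the labels are moved gradually.

\begin{proposition}\label{prop:trap}
For every family $F_1,\ldots,F_k$ there are $\mu\neq\nu$ satisfying Assumption~\ref{ass:regular} such that, for $\gamma=(\Id,T)_\#\mu$, the control $u=0$ is a strict local minimizer of $\Lo_\tau+\frac\beta2\|\cdot\|^2$ for all $\tau\in[0,1]$ and all $\beta>0$.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on $B_1$. Choose a smooth $f\neq0$, compactly supported in the interior of $B_1$, such that $\nabla f$ is orthogonal in $L^2_\mu$ to the finitely many fields $F_i$ and $DF_i\,F_j$. Scale it so that $|D^2f|\leq\frac12$. Then $T=\Id+\nabla f$ is a diffeomorphism of $B_1$, and it is optimal between $\mu$ and $\nu:=T_\#\mu$. Expanding \eqref{eq:system} to second order, we see that $\Phi_u-\Id$ is a linear combination of those fields, up to an error $O(\|u\|^3)$ on $B_1$. Hence, for $\|u\|\leq1$,
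\[
\Lo_\tau(u)-\Lo_\tau(0)=\tfrac12\|\Phi_u-\Id\|_{L^2_\mu}^2-\tau\langle\Phi_u-\Id,\nabla f\rangle_{L^2_\mu}\geq-C\|u\|^3,
\]
and the penalty dominates near $0$.
\end{proof}

We now define the \emph{universal loop}, which depends only on $k$. Let $t_q:=(4k)^{-q}$. For $q=1,2,\ldots$ and for each word $(i_1,\ldots,i_q)\in\{1,\ldots,k\}^q$ in turn, follow $F_{i_1},\ldots,F_{i_q}$, each for a time $t_q$, and then retrace the path. This takes a total time $\sum_q2q4^{-q}=\frac89$, after which we set $\bar u=0$. Thus $|\bar u|\leq1$ and $\Phi_{\bar u}=\Id$.

Fix $\zeta>0$ and let $g(x):=e^{-|x|^2/(2\zeta)}$.

\begin{assumption}\label{ass:fields}
The $2n$ fields $\partial_{x_i}$ and $g\,\partial_{x_i}$ are among $F_1,\ldots,F_k$, and $(1+|F|)|D^2F|$ is bounded.
\end{assumption}

These $2n$ fields alone satisfy Assumption~\ref{ass:fields}, and so does the system in \cite[Section~4.4]{SF}.

\begin{lemma}\label{lem:loop}
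Let $\bar u$ be the universal loop.
\begin{itemize}
\item[(i)] A compactly supported $\R^n$-valued measure that annihilates all the fields $X_c$ annihilates $\mathrm{Lie}(F_1,\ldots,F_k)$.
\item[(ii)] Under Assumption~\ref{ass:fields}, every continuous field vanishing at infinity is a uniform limit on $\R^n$ of fields $X_c$.
\item[(iii)] Under Assumption~\ref{ass:fields}, $G_\theta$ is globally Lipschitz, uniformly in $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\m$ be the measure. The function $\theta\mapsto\m(P_\theta^*F_j)$ is continuous and orthogonal to $L^2(0,1)$, so it vanishes. Given indices $i_1,\ldots,i_p$, consider the smooth function
\[
f(s_1,\ldots,s_p):=\m\big((e^{s_pF_{i_p}}\circ\cdots\circ e^{s_1F_{i_1}})^*F_j\big).
\]
For $q\geq p$ it vanishes on $\{0,t_q\}^p$, since each of these compositions comes from a prefix of a word of length $q$ and is therefore some $P_\theta$. Taking mixed difference quotients and letting $q\to\infty$, we find
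\[
0=\partial_{s_1}\cdots\partial_{s_p}f(0)=\m\big([F_{i_1},[\ldots,[F_{i_p},F_j]\ldots]]\big).
\]

(ii) The fields $P_\theta^*(g\,\partial_{x_i})$ are uniformly bounded, vanish at infinity and are pointwise continuous in $\theta$. So, if only the Gaussian components of $c$ are nonzero, $X_c$ vanishes at infinity. Let $\m=(\m^1,\ldots,\m^n)$ be a finite measure annihilating these $X_c$. The argument of (i), applied to words made of constant fields, shows that
$b\mapsto\int g(\xi+b)\,d\m^i(\xi)$ vanishes at $0$ with all its derivatives. This function is real-analytic, hence it is zero. The Fourier transform of $g$ has no zeros, so $\m=0$. We conclude by the Hahn--Banach Theorem.

(iii) Since $DF$ is bounded, $|\partial_\theta F(P_\theta(\xi))|\leq C|F(P_\theta(\xi))|$. Thus $1+|F(P_\theta(\xi))|$ is comparable to $1+|F(\xi)|$. The second variational equation and Assumption~\ref{ass:fields} then give $|D^2P_\theta(\xi)|\leq C/(1+|F(\xi)|)$. It remains to differentiate $G_\theta=(DP_\theta)^{-1}F\circ P_\theta$.
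\end{proof}

\subsection{The convergence result}

In this subsection Assumption~\ref{ass:fields} holds and $\bar u$ is the universal loop. We consider $\mu,\nu\in\Prob(K)$ with $\mu$ absolutely continuous, sequences $\mu_N\weak\mu$ and $\nu_N\weak\nu$ in $\Prob(K)$, and $\gamma_N\in\opt(\mu_N,\nu_N)$.

\begin{lemma}\label{lem:H}
For every $\delta\in(0,\frac14)$ there are $\sigma\in(0,\delta]$, $W>0$ and $N_0$ such that, for all $N\geq N_0$, the coupling $\gamma_N$ satisfies
\[
\mathrm H_\tau(W,1/\sigma,3\delta)\ \text{ for }0\leq\tau\leq\sigma,\qquad
\mathrm H_\tau(W,1/\tau,\delta\sigma)\ \text{ for }\sigma\leq\tau\leq1-\sigma .
\]
\end{lemma}

\begin{proof}
Choose $w\in C_c^\infty(\R^n,\R^n)$ with $\|w-(T-\Id)\|_{L^2_\mu}<\delta$. Since $\gamma_N\weak(\Id,T)_\#\mu$, we have $\|w(x)-(y-x)\|_{L^2_{\gamma_N}}\leq\delta$ for large $N$. Choose $\sigma\in(0,\delta]$ with $2\varrho\sigma\,\mathrm{Lip}(w)\leq\delta$. Then $\mathrm{Lip}(w)\leq1/\sigma$, and $|w(z_\tau)-w(x)|\leq\delta$ for $\tau\leq\sigma$. By Lemma~\ref{lem:loop}(ii), some $X_c$ is uniformly $\delta$-close to $w$. The first claim follows from \eqref{eq:suffH}.

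The fields given by Lemma~\ref{lem:minty}, for all $N$ and all $\tau\in[\sigma,1-\sigma]$, form a totally bounded set in the uniform norm. By Lemma~\ref{lem:loop}(ii), there are finitely many $X_c$ such that each of these fields is $\delta\sigma$-close to one of them. This proves the second claim, with $W$ independent of $N$ and $\tau$.
\end{proof}

Given $\alpha\in(0,1)$, we choose any integer $M$ and any $\beta$ such that
\begin{equation}\label{eq:param1}
M\geq\alpha^{-1/2}e^{1/\alpha},\qquad0<\beta\leq\alpha/M^2,
\end{equation}
and we set $\tau(s):=\min\{1,\alpha\log(1+s)\}$. With $\gamma=\gamma_N$ and $u^0$ as in \eqref{eq:init}, the training is the curve $s\mapsto u_s\in\U$ that solves
\begin{equation}\label{eq:flow}
\dot u_s=-\nabla\Lo_{\tau(s)}(u_s)-\beta u_s,\qquad u_s|_{s=0}=u^0 .
\end{equation}
For $s\geq e^{1/\alpha}-1$, this is the gradient flow of $\F^{N,\beta}$.

\begin{theorem}\label{thm:main}
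Let Assumption~\ref{ass:fields} hold. Let $\mu,\nu\in\Prob(K)$ with $\mu$ absolutely continuous, and let $T$ be the optimal transport map between them. Let $\mu_N\weak\mu$ and $\nu_N\weak\nu$ in $\Prob(K)$, and let $\gamma_N\in\opt(\mu_N,\nu_N)$. For each $\alpha$, fix $M$ and $\beta$ as in \eqref{eq:param1}. Then the solution $u_s=u_s^{N,\alpha}$ of \eqref{eq:flow} exists for all $s\geq0$, and
\[
\lim_{\alpha\to0}\ \limsup_{N\to\infty}\ \sup_{s\geq0}\ \big\|\Phi_{u_s}-T_{\tau(s)}\big\|_{L^2_\mu}=0 .
\]
In particular, the error with respect to $T$ tends to zero uniformly over $s\geq e^{1/\alpha}-1$.
\end{theorem}

\begin{proof}
In Steps 1--3, $C$ depends only on $F$ and $\varrho$.

\noindent{\bf Step 1.} By Lemma~\ref{lem:frame}, the right-hand side of \eqref{eq:flow} is Lipschitz on bounded sets, and it is affine in $\tau$. So there is a unique maximal solution. Define $S=S(s)>0$ by
\[
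S^2:=2\Lo_{\tau(s)}(u_s)+\beta\|u_s\|^2+\int_0^s\|\dot u_{s'}\|^2\,ds'+\alpha^{1/4}.
\]
Since $\Lo_0(u^0)=0$ and $\|u^0\|\leq M$, we have $S(0)\leq2\alpha^{1/8}$. Moreover,
\begin{equation}\label{eq:energy}
S\dot S=-\tfrac12\|\dot u_s\|^2+\dot\tau\,\partial_\tau\Lo_\tau(u_s).
\end{equation}
From $\|r\|_{L^2_{\gamma_N}}\leq S$ and $|y-x|\leq2\varrho$ we get
\begin{equation}\label{eq:crude}
\dot S\leq2\varrho\,\dot\tau,\qquad\text{and hence}\qquad S\leq2+2\varrho .
\end{equation}
Therefore the solution is global, and $v:=u_s-u^0$ satisfies
\begin{equation}\label{eq:apriori}
\|v\|\leq C\sqrt s,\qquad\|\nabla\Lo_{\tau(s)}(u_s)\|\leq\|\dot u_s\|+C\sqrt\beta .
\end{equation}

\noindent{\bf Step 2.} We bound $\m_1(X_c)$ by means of the last periods of the loop. Let $1+s<e^{1/\alpha}$. By \eqref{eq:param1} there is a positive integer multiple $\vartheta$ of $1/M$ with
\[
\tfrac12\sqrt\alpha\leq(1+s)\vartheta\leq\sqrt\alpha .
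\]
On $I:=[1-\vartheta,1]$ we have $\int_I|v|\leq\sqrt\vartheta\|v\|\leq C\alpha^{1/4}$. We solve \eqref{eq:frame} backward from $t=1$ and use Lemma~\ref{lem:loop}(iii). For $t\in I$, this gives $|p_t|\leq C|r|$ and $1+|\xi_t|\leq C(1+|r|)$. For $b\in\R^k$ we also have $|[G_{Mt}v(t),G_\theta b](\xi)|\leq C|v(t)||b|(1+|\xi|)$. Thus \eqref{eq:momentum} and \eqref{eq:crude} yield, for all $t\in I$ and all $\theta$,
\[
|\m_t(G_\theta b)-\m_1(G_\theta b)|\leq C\alpha^{1/4}|b|\int|r|(1+|r|)\,d\gamma_N\leq C\alpha^{1/4}|b| .
\]
Given $c\in\U$, extended periodically, take $v'(t):=\vartheta^{-1}c(Mt)\mathbf 1_I(t)$ in \eqref{eq:gradient}. Since $I$ consists of whole periods, $\|v'\|=\vartheta^{-1/2}\|c\|$ and $\int_0^1G_{Mt}v'(t)\,dt=X_c$. Using \eqref{eq:apriori} and $\beta/\vartheta\leq\beta M\leq\alpha$, we obtain
\begin{equation}\label{eq:last}
|\m_1(X_c)|\leq\|c\|\big(\vartheta^{-1/2}\|\dot u_s\|+C\alpha^{1/4}\big).
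\end{equation}

\noindent{\bf Step 3.} Suppose that $\mathrm H_{\tau(s)}(W,\ell,\omega)$ holds. Since $\dot\tau=\alpha/(1+s)\leq2\sqrt\alpha\,\vartheta$, Young's inequality gives
\[
\dot\tau\,W\vartheta^{-1/2}\|\dot u_s\|\leq\tfrac12\|\dot u_s\|^2+\dot\tau\,W^2\sqrt\alpha .
\]
We insert \eqref{eq:drift} and \eqref{eq:last} in \eqref{eq:energy}, and we divide by $S\geq\alpha^{1/8}$. Taking $\tau\in[0,1)$ as the independent variable, we arrive at
\begin{equation}\label{eq:ode}
\frac{dS}{d\tau}\leq\ell S+\omega+C(1+W)^2\alpha^{1/8}.
\end{equation}

\noindent{\bf Step 4.} Fix $\delta\in(0,\frac14)$, and let $\sigma,W,N_0$ be given by Lemma~\ref{lem:H}. Let $N\geq N_0$, and let $\alpha$ be so small that $2\alpha^{1/8}$ and the last term of \eqref{eq:ode} are at most $\delta\sigma$.

For $\tau\leq\sigma$ we have $dS/d\tau\leq S/\sigma+4\delta$, so that $S\leq5\exp(1)\delta\sigma\leq14\delta\sigma$. For $\sigma\leq\tau\leq1-\sigma$ we have $\frac{d}{d\tau}(S/\tau)\leq2\delta\sigma/\tau\leq2\delta$, so that $S\leq16\delta$. At all later times we use \eqref{eq:crude}. Altogether,
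\[
\big\|\Phi_{u_s}(x)-z_{\tau(s)}\big\|_{L^2_{\gamma_N}}\leq S\leq(16+2\varrho)\delta\qquad\text{for all }s\geq0 .
\]
Now fix $\alpha$. By \eqref{eq:crude}, $\|u_s\|\leq(2+2\varrho)/\sqrt\beta$ for all $s$ and $N$. By Lemma~\ref{lem:frame}, the functions $|\Phi_{u_s}(x)-z_{\tau(s)}|^2$ are then equi-bounded and equi-Lipschitz on $K\times K$. Hence their integrals against $\gamma_N-(\Id,T)_\#\mu$ tend to $0$ uniformly in $s$. The upper limit in the statement is thus at most $(16+2\varrho)\delta$ for all small $\alpha$, and $\delta$ is arbitrary.
\end{proof}

\begin{remark}
Monotonicity is used through the exact constant $1/\tau$ of Lemma~\ref{lem:minty}. An error of order $\delta\sigma$ at $\tau=\sigma$ is amplified at most by $1/\sigma$, and this is what allows discontinuous maps.
\end{remark}

\begin{remark}
In \cite[Remark~9]{SF} it is observed that the intermediate layers of the network need not follow the Wasserstein geodesic. Since $W_2(\Phi_{u_s\#}\mu,T_{\tau(s)\#}\mu)\leq\|\Phi_{u_s}-T_{\tau(s)}\|_{L^2_\mu}$, the output does follow it as a function of the training time.
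\end{remark}

\section{Polynomial bounds for gradient descent}\label{sec:poly}

We return to a general family $F$, a loop satisfying \eqref{eq:loopbounds} and a closed subspace $\E\subset\U$. For $v\in\U$ and $l=1,\ldots,M$, let $v_l(\theta):=v\big(\frac{l-1+\theta}M\big)$ be its $l$-th block, so that $\|v\|^2=\frac1M\sum_l\|v_l\|^2$. We train over the space $\V$ of the controls whose blocks all lie in $\E$. If $\E=\U$, then $\V=\U$. For $\beta\in(0,1]$ we set
\[
\J_\tau(v):=\Lo_\tau(u^0+v)+\frac\beta2\|v\|^2,\qquad v\in\V,
\]
and $\nabla\J_\tau$ denotes the gradient in $\V$. Given a step size $\eta>0$ and a number of steps $J$, the algorithm is
\begin{equation}\label{eq:GD}
v^0=0,\qquad v^j=v^{j-1}-\eta\,\nabla\J_{\tau_j}(v^{j-1}),\qquad\tau_j:=j/J,\quad j=1,\ldots,J .
\end{equation}
We write $u^j:=u^0+v^j$. In the next two subsections, constants depend only on $R,\varrho,n,A$.

\subsection{Almost conservation of the averaged Hamiltonian}

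Along a normal Pontryagin extremal of \eqref{eq:system} the Hamiltonian is constant, so the terminal covector, tested on the fields $F_i$, is bounded by $\beta$ times the norm of the control. We extend this classical fact to approximate critical points of $\J_\tau$ and to all the fields $X_c$. The important point is that the leading term below carries no constant depending on $R$.

\begin{proposition}\label{prop:ham}
For every $R\geq1$ there is $C_1$ such that, if $v\in\V$ and $2\J_\tau(v)\leq R^2\beta$, then
\[
|\m_1(X_c)|\leq\|c\|\Big(\beta\|v\|+\frac{C_1}{\sqrt\beta}\|\nabla\J_\tau(v)\|+\frac{C_1}M\Big)\qquad\text{for all }c\in\E .
\]
\end{proposition}

\begin{proof}
Set $a:=\|r\|_{L^2_\gamma}\leq R\sqrt\beta$ and $d:=\nabla\J_\tau(v)$, and note that $\|v\|\leq R$. By Lemma~\ref{lem:frame} the trajectories stay in a fixed ball, on which we take all the norms of vector fields. We have $|\m_t(X)|\leq Ca\|X\|_{C^0}$ and $\|X_c\|_{C^2}\leq C\|c\|$. On $I_l:=[\frac{l-1}M,\frac lM]$ we have $\int_{I_l}\kappa(Mt)|v(t)|\,dt\leq\|v_l\|/M$, so \eqref{eq:momentum} gives
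\begin{equation}\label{eq:freeze}
|\m_t(X)-\m_{l/M}(X)|\leq Ca\|X\|_{C^1}\|v_l\|/M\qquad\text{for }t\in I_l .
\end{equation}
Define $h_l\in\E$ and a linear operator $Q_l:\E\to\E$ by
\[
\langle h_l,c\rangle:=\m_{l/M}(X_c),\qquad\langle Q_lc',c\rangle:=\m_{l/M}([X_{c'},X_c]).
\]
The operator $Q_l$ is skew-adjoint, with norm at most $Ca$. We have to bound $\|h_M\|$.

Integrate \eqref{eq:momentum} over $I_l$ with $X=X_c$, and apply \eqref{eq:freeze} to the bracket, whose $C^1$-norm is at most $C\kappa(Mt)|v(t)|\|c\|$. Since $\int_{I_l}G_{Mt}v(t)\,dt=X_{v_l}/M$, we find
\begin{equation}\label{eq:hstep}
\Big\|h_l-h_{l-1}-\frac1MQ_lv_l\Big\|\leq\frac{Ca}{M^2}\|v_l\|^2 .
\end{equation}
Next, \eqref{eq:gradient} shows that
\[
\langle d_l,c\rangle=\beta\langle v_l,c\rangle+\int_0^1\m_{(l-1+\theta)/M}\big(G_\theta c(\theta)\big)\,d\theta\qquad\text{for }c\in\E .
\]
By \eqref{eq:freeze}, the vectors $f_l:=\beta v_l+h_l$ satisfy $\|f_l\|\leq\|d_l\|+Ca\|v_l\|/M$. Therefore
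\begin{equation}\label{eq:defect}
\frac1M\sum_{l=1}^M\|f_l\|\leq\|d\|+\frac{Ca}M .
\end{equation}
We substitute $v_l=(f_l-h_l)/\beta$ in the term $Q_lv_l$ of \eqref{eq:hstep}. Since $Q_lh_l$ is orthogonal to $h_l$,
\[
\|h_l\|\leq\Big\|h_l+\frac{Q_lh_l}{M\beta}\Big\|\leq\|h_{l-1}\|+\frac{Ca}{M\beta}\|f_l\|+\frac{Ca}{M^2}\|v_l\|^2 .
\]
Summing these inequalities and using \eqref{eq:defect}, we get for every $l$
\[
\|h_M\|\leq\|h_l\|+\frac{Ca}\beta\Big(\|d\|+\frac aM\Big)+\frac{Ca}M .
\]
We average over $l=1,\ldots,M$, using $\|h_l\|\leq\beta\|v_l\|+\|f_l\|$ and $\frac1M\sum_l\|v_l\|\leq\|v\|$. The result is
\[
\|h_M\|\leq\beta\|v\|+C\Big(1+\frac a\beta\Big)\Big(\|d\|+\frac aM\Big),
\]
and the claim follows from $a\leq R\sqrt\beta$ and $\beta\leq1$.
\end{proof}

\subsection{The bound along the iterations}

\begin{proposition}\label{prop:GD}
Let $W,\ell,\Lambda\geq0$ and $R:=e^\ell\big(\Lambda+2(1+W)^2\big)$. There is $C_2\geq1$ with the following property. If $\gamma$ satisfies $\mathrm H_\tau(W,\ell,\Lambda\sqrt\beta)$ for all $\tau\in[0,1]$, and if
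\begin{equation}\label{eq:param2}
M\geq C_2/\beta,\qquad\eta\leq1/C_2,\qquad J\eta\geq C_2/\beta^2,
\end{equation}
then the iterates \eqref{eq:GD} satisfy $2\J_{\tau_j}(v^j)\leq R^2\beta$ for $j=0,\ldots,J$.
\end{proposition}

\begin{proof}
Let $S_0:=\sqrt\beta$, and $S_j:=\big(2\J_{\tau_j}(v^{j-1})+\beta\big)^{1/2}$ for $j\geq1$. We prove by induction that
\begin{equation}\label{eq:induction}
S_j\leq(1+\ell/J)^j\Big(1+\tau_j\big(\Lambda+(1+W)^2\big)\Big)\sqrt\beta .
\end{equation}
This is clear for $j=0$. Assume it for some $j$, so that $S_j\leq R\sqrt\beta$, and let $d:=\nabla\J_{\tau_j}(v^j)$. We claim that
\begin{equation}\label{eq:descent}
2\J_{\tau_j}(v^j)+\beta\leq S_j^2-\frac\eta4\|d\|^2 .
\end{equation}
For $j=0$ we have $\J_0(0)=0$ and $d=0$. For $j\geq1$ we have $\|v^{j-1}\|\leq R$. If $C_2$ is large, Lemma~\ref{lem:frame} shows that $\|v^j\|\leq R+1$ and that $\nabla\J_{\tau_j}$ is $\eta^{-1}$-Lipschitz on the ball of this radius. The step then lowers $\J_{\tau_j}$ by at least $\frac\eta2\|\nabla\J_{\tau_j}(v^{j-1})\|^2$, while $\|d\|\leq2\|\nabla\J_{\tau_j}(v^{j-1})\|$. This proves \eqref{eq:descent}, and with it the statement for the index $j$.

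Now let $j<J$. Since $\Lo_\tau$ is quadratic in $\tau$,
\[
S_{j+1}^2\leq S_j^2-\frac\eta4\|d\|^2+\frac2J\,\partial_\tau\Lo_{\tau_j}(u^j)+\frac{4\varrho^2}{J^2}.
\]
By \eqref{eq:descent}, both $\|r\|_{L^2_\gamma}$ and $\sqrt\beta\|v^j\|$ are at most $S_j$. So \eqref{eq:drift} and Proposition~\ref{prop:ham} give
\[
\partial_\tau\Lo_{\tau_j}(u^j)\leq\ell S_j^2+(\Lambda+W)\sqrt\beta\,S_j+\frac{C_1W}{\sqrt\beta}\|d\|+\frac{C_1W}M .
\]
If $C_2\geq\max\{4C_1^2,C_1,2\varrho\}$, then Young's inequality and \eqref{eq:param2} yield
\[
\frac{2C_1W}{J\sqrt\beta}\|d\|\leq\frac\eta4\|d\|^2+\frac{W^2\beta}J,\qquad
\frac{2C_1W}{JM}\leq\frac{2W\beta}J,\qquad\frac{4\varrho^2}{J^2}\leq\frac\beta J .
\]
Using $\sqrt\beta\leq S_j$ and $2W\leq(1+W)^2$, we deduce that
\[
S_{j+1}^2\leq S_j^2+\frac{2S_j}J\Big(\ell S_j+\big(\Lambda+(1+W)^2\big)\sqrt\beta\Big).
\]
Hence $S_{j+1}\leq(1+\ell/J)S_j+\big(\Lambda+(1+W)^2\big)\sqrt\beta/J$, which gives \eqref{eq:induction} for $j+1$.
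\end{proof}

\begin{remark}
The update rule is used only through \eqref{eq:descent}. The conclusion therefore also holds if each $v^j$ is any critical point of $\J_{\tau_j}$ whose cost does not exceed that of $v^{j-1}$. For example, $v^j$ may be an extremal reached by a monotone method based on the Maximum Principle.
\end{remark}

\subsection{Finite data and general systems}

The family $F$ satisfies the \emph{$N$-point rank condition} if, for all distinct $\xi_1,\ldots,\xi_N\in\R^n$, the map $X\mapsto(X(\xi_1),\ldots,X(\xi_N))$ sends $\mathrm{Lie}(F_1,\ldots,F_k)$ onto $(\R^n)^N$. This is the usual sufficient condition for ensemble controllability \cite{AS1,CLT}. It holds for every $N$ when the Lie algebra is dense for the locally uniform convergence, hence under the standing hypothesis of \cite[Section~2]{SF}.

\begin{theorem}\label{thm:finite}
Let $F$ satisfy the $N$-point rank condition, and let $\bar u$ be the universal loop. Let $\gamma=\frac1N\sum_{i=1}^N\delta_{(x_i,y_i)}$ be an optimal coupling, where $x_1,\ldots,x_N\in K$ are distinct and $y_1,\ldots,y_N\in K$ are distinct. There is $C$, depending on $F,\varrho$ and $\gamma$, such that for $\e\in(0,1]$ and
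\[
\beta=\e^2,\qquad M\geq C\e^{-2},\qquad\eta\leq1/C,\qquad J\eta\geq C\e^{-4},
\]
the output of \eqref{eq:GD} satisfies $\max_i|\Phi_{u^J}(x_i)-y_i|\leq C\e$ and $\|u^J-u^0\|\leq C$.
\end{theorem}

\begin{proof}
By monotonicity, the points $z_\tau^i:=z_\tau(x_i,y_i)$ satisfy
\[
|z_\tau^i-z_\tau^{i'}|^2\geq(1-\tau)^2|x_i-x_{i'}|^2+\tau^2|y_i-y_{i'}|^2,
\]
so they are distinct for every $\tau\in[0,1]$. The operator $c\mapsto(X_c(z_\tau^i))_{i\leq N}$ is onto. Indeed, a covector orthogonal to its range is a finitely supported measure annihilating every $X_c$, and it vanishes by Lemma~\ref{lem:loop}(i) and the rank condition. The operator is norm-continuous in $\tau$, so its minimal right inverse is bounded on $[0,1]$.

There are thus $W>0$ and, for each $\tau$, an element $c$ with $\|c\|\leq W$ and $X_c(z_\tau^i)=y_i-x_i$ for all $i$. By \eqref{eq:loopbounds}, these fields are equi-Lipschitz on $B_{\varrho+1}$ and have uniform linear growth. So, for some $\ell$, we have $|X_c(\xi)-X_c(z)|\leq\ell|\xi-z|$ for all $z\in K$ and $\xi\in\R^n$. This gives $\mathrm H_\tau(W,\ell,0)$ for all $\tau$, and Proposition~\ref{prop:GD} applies.
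\end{proof}

\begin{remark}
Optimality served only to exclude collisions among the points $z_\tau^i$. For $n\geq2$ the data with a collision form a null set, so the theorem holds for almost every finite data set, however it is paired. For $N=1$ it gives a globally convergent continuation method for every smooth Lipschitz bracket-generating system on $\R^n$, whatever its step and its singular controls.
\end{remark}

\subsection{Smooth maps and bounds independent of the sample size}\label{subsec:smooth}

Here Assumptions~\ref{ass:regular} and~\ref{ass:fields} hold, and we suppose that the dilation field $x\mapsto x$ lies in the span of $F_1,\ldots,F_k$. Thus $k=2n+1$ fields suffice, and the system of \cite[Section~4.4]{SF} is again covered. Constants depend only on $F,\varrho,\mu,\nu$.

We use a \emph{random loop}. Let $b_1,\ldots,b_m,\lambda_1,\ldots,\lambda_m$ be independent, with $b_i$ uniform in $B_{\varrho+1}$ and $\lambda_i$ of law $\frac12\delta_1+\frac52\lambda^{-6}\mathbf 1_{\lambda>1}\,d\lambda$. Split each interval $[\frac{i-1}m,\frac im]$ into five equal parts. On them, constant controls successively translate by $-b_i$, dilate by $\lambda_i$, pause, undo the dilation and undo the translation.

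Let $\E$ be the space of the controls that are constant on each of these $5m$ parts. Then $u^0\in\V$, and $\V$ is the space of piecewise constant controls on $5mM$ equal intervals. In other words, we train a network of $5mM$ layers, each of which is an autonomous flow with $k$ parameters.

The next lemma is a random-feature approximation in the spirit of \cite{RR}.

\begin{lemma}\label{lem:random}
There are deterministic constants $A,W,C$ such that, for $\e\in(0,\frac12]$ and $m\geq C\e^{-2}\log\frac1\e$, the following holds with probability at least $1-\e$. The loop satisfies \eqref{eq:loopbounds}, and for every $\tau\in[0,1]$ there is $c\in\E$ with $\|c\|\leq W$ and $\sup_{\R^n}|X_c-w_\tau|\leq\e$, where $w_\tau$ is the field in \eqref{eq:isotopy}.
\end{lemma}

\begin{proof}
For $\theta\in[\frac{i-1}m,\frac im]$ we have $P_\theta(\xi)=\lambda(\xi-b)$, with $1\leq\lambda\leq\lambda_i$ and $|b|\leq\varrho+1$. Hence $G_\theta(\xi)=\lambda^{-1}F(\lambda(\xi-b))$, and
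\[
|G_\theta(\xi)|\leq C(1+|\xi|),\qquad|DG_\theta|\leq C,\qquad|D^2G_\theta|\leq C\lambda_i .
\]
Since $\mathbb E\lambda_i^2=\frac43$ and $\mathbb E\lambda_i^4=3$, Chebyshev's inequality gives $\frac1m\sum_i\lambda_i^2\leq4$ with probability at least $1-\frac1m$. On this event, \eqref{eq:loopbounds} holds with $\kappa=\lambda_i/2$ on the $i$-th interval.

Fix an integer $q$ with $2q\geq n+6$, and let $t_0:=\zeta/2$. Taylor's formula for the heat semigroup reads
\[
w_\tau=e^{t_0\Delta}\sum_{i<q}\frac{(-t_0\Delta)^iw_\tau}{i!}+\int_0^{t_0}\frac{t^{q-1}}{(q-1)!}\,e^{t\Delta}(-\Delta)^qw_\tau\,dt .
\]
At $t=t_0\lambda^{-2}$, the heat kernel is $(2\pi\zeta)^{-n/2}\lambda^ng(\lambda\,\cdot)$. After this change of variable,
\[
w_\tau(\xi)=\int g(\xi-b)\psi_\tau^0(b)\,db+\int_1^\infty\!\!\int\lambda^{n-2q-1}g(\lambda(\xi-b))\psi_\tau^1(b)\,db\,d\lambda,
\]
where $\psi^0,\psi^1$ are smooth in $(\tau,b)$ and vanish for $b\notin B_{\varrho+1}$. Dividing by the law of $(\lambda_1,b_1)$, we get
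\[
w_\tau(\xi)=\mathbb E\big[\psi_\tau(\lambda_1,b_1)\,\lambda_1^{-1}g(\lambda_1(\xi-b_1))\big].
\]
Here $\psi_\tau(1,b)$ is a constant multiple of $\psi^0_\tau(b)$, and for $\lambda>1$ the vector $\psi_\tau(\lambda,b)$ is a constant multiple of $\lambda^{n+6-2q}\psi^1_\tau(b)$. So $\psi$ is bounded, and the random vector in brackets is bounded and Lipschitz in $(\tau,\xi)$, with deterministic constants.

Let the Gaussian components of $c$ be $5\psi_\tau(\lambda_i,b_i)$ on the $i$-th pause, and let $c$ vanish otherwise. Then $\|c\|\leq W:=\sqrt5\sup|\psi|$, and $X_c(\xi)$ is the mean of $m$ independent copies of that random vector. For $|\xi|\geq C/\e$ we have $|X_c(\xi)|\leq\e$ and $w_\tau(\xi)=0$. On $[0,1]\times B_{C/\e}$ it is enough to have an error of at most $\e/2$ on a net of mesh $\e/C$, which has at most $(C/\e)^{2n+1}$ points. By Hoeffding's inequality this fails with probability at most $(C/\e)^{2n+1}e^{-m\e^2/C}$, for a larger $C$. The claim follows from the choice of $m$.
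\end{proof}

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{ass:regular} and~\ref{ass:fields} hold, and let the dilation field lie in the span of $F_1,\ldots,F_k$. There is $C$, depending only on $F,\varrho,\mu,\nu$, with the following property. Let $\e\in(0,\frac12]$ and
\[
\beta=\e^2,\quad m\geq C\e^{-2}\log\tfrac1\e,\quad M\geq C\e^{-2},\quad\eta\leq1/C,\quad J\eta\geq C\e^{-4}.
\]
With probability at least $1-\e$ over the random loop, for all $\mu_N\in\Prob(\bar\Omega_1)$ and $\nu_N\in\Prob(\bar\Omega_2)$ with $W_2(\mu_N,\mu)+W_2(\nu_N,\nu)\leq\e$, and for all $\gamma=\gamma_N\in\opt(\mu_N,\nu_N)$, the iterates \eqref{eq:GD} satisfy:
\begin{itemize}
\item[(i)] $\|\Phi_{u^j}-T_{j/J}\|_{L^2_\mu}\leq C\e$ for $j=0,\ldots,J$;
\item[(ii)] $\|\Phi_{u^J}-T\|_{C^1(\bar\Omega_1)}+\|\Phi_{u^J\#}\mu-\nu\|_{\mathrm{TV}}\leq C\e^{2/(n+4)}$;
\item[(iii)] $\J_1(v^J)\leq C\inf_\V\J_1$, provided that $2\e\leq W_2(\mu,\nu)$.
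\end{itemize}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:random}. Let $\ell:=\sup_\tau\mathrm{Lip}(w_\tau)$. By \eqref{eq:isotopy},
\[
|w_\tau(z_\tau)-(y-x)|\leq(1+\ell)|y-T(x)|\qquad\text{for }x\in\bar\Omega_1 .
\]
Lemma~\ref{lem:stab} and \eqref{eq:suffH} then give $\mathrm H_\tau(W,\ell,\Lambda\e)$ for all $\tau$, with a constant $\Lambda$. By Proposition~\ref{prop:GD},
\begin{equation}\label{eq:final}
\|\Phi_{u^j}(x)-z_{\tau_j}\|_{L^2_{\gamma_N}}^2+\e^2\|v^j\|^2\leq R^2\e^2,
\end{equation}
where $R$ depends only on $F,\varrho,\mu,\nu$. In particular $\|v^j\|\leq R$, and Lemma~\ref{lem:frame} gives $\|\Phi_{u^j}\|_{C^2(K)}\leq C$.

(i) From \eqref{eq:final} and Lemma~\ref{lem:stab} we get $\|\Phi_{u^j}-T_{\tau_j}\|_{L^2_{\mu_N}}\leq C\e$. The map $\Phi_{u^j}-T_{\tau_j}$ is $C$-Lipschitz on $\bar\Omega_1$, so replacing $\mu_N$ with $\mu$ changes its norm by at most $CW_2(\mu_N,\mu)\leq C\e$.

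(ii) Let $\Phi:=\Phi_{u^J}$ and $f:=\Phi-T$. Since $\rho_\mu$ is bounded below, the $C^1$ bound follows from (i) and from the Gagliardo--Nirenberg inequality
\[
\|f\|_{C^1(\bar\Omega_1)}\leq C\|f\|_{L^2(\Omega_1)}^{2/(n+4)}\|f\|_{C^2(\bar\Omega_1)}^{(n+2)/(n+4)} .
\]
Extend $\rho_\nu$ by zero. As $\Phi$ is an orientation-preserving diffeomorphism of $\R^n$,
\[
\|\Phi_\#\mu-\nu\|_{\mathrm{TV}}=2\int_{\Omega_1}\big(\rho_\nu(T)\det DT-\rho_\nu(\Phi)\det D\Phi\big)_+\,dx .
\]
Where $\Phi(x)\in\Omega_2$, the integrand is at most $C\|f\|_{C^1}$. At the other points $T(x)$ lies within $\|f\|_{C^0}$ of $\partial\Omega_2$, so these points have measure at most $C\|f\|_{C^0}$.

(iii) Let $d_0:=W_2(\mu,\nu)>0$. Then $\|y-x\|_{L^2_{\gamma_N}}\geq d_0/2$. By Lemma~\ref{lem:frame} there is a constant $c_0>0$ such that $\|v\|\leq c_0$ implies $\sup_K|\Phi_{u^0+v}-\Id|\leq d_0/4$, and hence $2\J_1(v)\geq d_0^2/16\geq\e^2/4$. If $\|v\|>c_0$, then $2\J_1(v)\geq c_0^2\e^2$. We conclude by \eqref{eq:final}.
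\end{proof}

\begin{remark}
The output is also good for the functional \eqref{eq:functional}. On the event used in the proof, $\|u^0\|\leq CmM$. For the smallest admissible $m$ and $M$ it follows that $\F^{N,\beta'}(u^J)\leq C\e^2$ whenever $\beta'\leq\e^{11}$. Since $\F^{N,\beta'}\geq0$, the control $u^J$ minimizes it globally up to $C\e^2$.
\end{remark}

\section*{Conclusions}

We have shown that the approximation of the optimal transport map by a linear-control neural ODE does not need a global minimization. From a repeated loop, and with labels moving along the displacement interpolation, the gradient flow recovers every Brenier map between compactly supported measures (Theorem~\ref{thm:main}). When the penalty is centered at the loop, gradient descent needs polynomially many steps, both for finite data under the rank condition (Theorem~\ref{thm:finite}) and for smooth maps with any number of samples (Theorem~\ref{thm:smooth}).

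Proposition~\ref{prop:trap} shows that the loop cannot be replaced by the null control. We do not know whether the motion of the labels can be dropped. The constants in Section~\ref{sec:poly} come from Gr\"onwall's inequality and may be very large, and we do not claim that the exponents are optimal. Finally, our layers are exact flows, and we have not analyzed their Euler discretization.

\appendix
\section{Proofs of Section~\ref{sec:prel}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
For $x,x'\in\bar\Omega_1$ and $y=T(x')$, let
\[
\mathsf c(x,y):=\varphi(x)-\varphi(x')-y\cdot(x-x').
\]
Since $\Omega_1$ is convex and $D^2\varphi$ is bounded and uniformly positive, $\mathsf c(x,y)$ is comparable to $|x-x'|^2$, and hence to $|y-T(x)|^2$. Moreover, $\mathsf c$ differs from $\frac12|x-y|^2$ by a function of $x$ plus a function of $y$. So $\gamma_N$ minimizes the integral of $\mathsf c$ among the couplings of $\mu_N$ and $\nu_N$.

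By gluing, choose $X\sim\mu$, $X'\sim\mu_N$ and $Y'\sim\nu_N$ such that the pairs $(X,X')$ and $(T(X),Y')$ are optimally coupled. Then
\[
\big(\mathbb E|Y'-T(X')|^2\big)^{1/2}\leq W_2(\nu_N,\nu)+\mathrm{Lip}(T)\,W_2(\mu_N,\mu),
\]
and it suffices to use the law of $(X',Y')$ as a competitor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
The flow of $u^0$ at time $t$ is $P_{Mt}$. By the chain rule, $t\mapsto P_{Mt}(\xi_t)$ solves \eqref{eq:system} with the control $u^0+v$. Since $P_M=\Id$, we get $\Phi_{u^0+v}=\xi_1$.

Let $\|v\|\leq R$. By periodicity, $\int_0^1\kappa(Mt)|v(t)|\,dt\leq\|v\|$. The first bound in \eqref{eq:loopbounds} and Gr\"onwall's inequality keep $\xi_t(K)$ in a ball $B_s$, with $s$ depending only on $R,\varrho,A_0$. On this ball, the $C^2$-norm of $G_{Mt}v(t)$ is at most $A_s\kappa(Mt)|v(t)|$, which gives $\sup_K|\xi_1-\Id|\leq A_s\|v\|$. Applying Gr\"onwall's inequality to the first and second variational equations and to the adjoint equation, we obtain $\|\xi_t\|_{C^2(K)}\leq C$ and $|p_t|\leq C|r|\leq C$. In the same way, for a second control $\tilde v$ with $\|\tilde v\|\leq R$,
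\[
|\xi_t-\tilde\xi_t|+|p_t-\tilde p_t|\leq C\|v-\tilde v\|.
\]

The derivative $\xi'_t$ of $\xi_t$ in the direction $v'$ solves
\[
\dot\xi'_t=D(G_{Mt}v(t))(\xi_t)\,\xi'_t+G_{Mt}(\xi_t)v'(t),\qquad\xi'_0=0 .
\]
Hence $\frac{d}{dt}(p_t\cdot\xi'_t)=p_t\cdot G_{Mt}(\xi_t)v'(t)$, and integration gives \eqref{eq:gradient} for the directional derivative. That derivative is represented by the function $t\mapsto\int G_{Mt}(\xi_t)^\top p_t\,d\gamma$. This function is bounded by $C\kappa(Mt)$, and it changes by at most $C\kappa(Mt)\|v-\tilde v\|$ when $v$ is replaced with $\tilde v$. So the derivative is bounded and Lipschitz on the ball, and $\Lo_\tau$ is of class $C^1$.
\end{proof}

\end{document}
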